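# An Exact Limit to Action Learning with Reference Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent uses Q-learning and measures her prediction errors with a general gain-loss function, as in Beggs (2015). Let $\beta$ be her discount factor and $d$ the greatest rate at which her certainty equivalent rises when a constant is added to a lottery. Assume Beggs's slope and step-size conditions, additive time preferences, and $\epsilon$-greedy or logit choice with fixed parameters. Then her valuations approach the solutions of the Bellman equation in every finite ergodic environment if and only if $\beta d\le1$. For every gain-loss function with $\beta d>1$ there is an environment in which, with probability close to one, they stay away from all solutions and she permanently prefers to pay for a prospect that is available free. In other environments her choices follow any prescribed cycle of distinct patterns.

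Keywords: reference points, Q-learning, recursive preferences, non-convergence

JEL Nos: C62, D81, D83

## 1. Introduction

One argument for recursive preferences of the Epstein and Zin (1989) type is that a simple learner acquires them. Beggs (2015) makes this case for an agent who revises reference points in response to gains and losses. When the agent also chooses actions, he proves global convergence if gains and losses depend only on the difference between outcome and reference point. For other smooth gain-loss functions he proves local convergence, provided that adding $c$ to a lottery raises its certainty equivalent by at most $c$. For a fixed policy, his Corollary 1 allows a rise of $dc$ with $d<1/\beta$. He suggests that the restriction may be dispensable.[^1]

This paper shows that $1/\beta$ is the exact limit for action learning, and that it is exact for each gain-loss function separately. The agent is assumed to keep experimenting at a rate bounded away from zero and to favor actions she values more. If $\beta d\le1$, her valuations approach the set of solutions of the Bellman equation from any starting point. If $\beta d>1$, then for any given bounded set of starting points there is an environment in which, with high probability, they never come near that set.

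The second statement is the main result. It is easy to see that the Bellman equation can have several solutions when $\beta d>1$. One might then expect history to select one of them, which would leave the case for recursive preferences intact. In the environments constructed here none is selected. The agent also makes choices that every solution rejects: offered two copies of one prospect, she prefers the copy that carries a fee. The environments are large and specially designed, but the failure to converge survives small changes in payoffs.

The closest positive results are those of Mihatsch and Neuneier (2002), Shen et al. (2014) and Beggs (2015). The positive half of the characterization uses familiar arguments for monotone and non-expansive maps (Tseng et al. (1990), Tsitsiklis (1994), Borkar and Soumyanath (1997)), and no novelty is claimed for its method.

The closest negative result is that of Satpathy (2026), who obtains cycles for a risk-neutral Q-learner who pools different state-action pairs. Pooling makes the target of each valuation depend on behavior. Here nothing is pooled, and behavior affects only how often each valuation is revised. Antrobius and Zhang (2026) show that unequal revision rates can destabilize average-reward learning, but the operator there is not monotone. The idea that choice distorts beliefs by determining which of them are revised goes back at least to Denrell and March (2001).

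Section 2 explains why convergence might have been expected. Section 3 sets out the model and Section 4 calculates $d$. Section 5 contains the theorems, Section 6 their consequences and limitations, and Section 7 a brief conclusion. Proofs are in the Appendix.

[^1]: A revised version was published as Beggs (2022). Descriptions and theorem numbers here refer to the discussion paper.

## 2. Background

Let $\Theta$ be the agent's Bellman operator. On average, each valuation $Q(e)$ moves towards $\Theta Q(e)$. The operator is monotone: greater optimism about one state never warrants greater pessimism about another.

With fixed revision frequencies the mean dynamics are therefore cooperative. Smooth cooperative systems can contain complicated orbits (Smale (1976)), but they have no attracting cycles (Hirsch (1985)). Under regularity and noise conditions the associated stochastic approximations approach the rest points, even when there are many (Benaïm (2000), Benaïm and Faure (2012)).

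An agent who chooses her actions also chooses, without intending to, which valuations to revise. This changes neither the rest points nor the sign of any expected revision. It turns out nonetheless to remove the protection given by monotonicity.

## 3. General Model

An *environment* consists of finite sets of states and actions, real payoffs $R(a,s)$, transition probabilities and an initial state. The chain is irreducible and aperiodic under every stationary policy. The discount factor is $\beta\in(0,1)$, and $\|\cdot\|$ is the supremum norm.

The gain from outcome $x$ at reference point $\mu$ is $\Psi(x,\mu)$. The first assumption is Beggs's.

**Assumption 1** *$\Psi(x,x)=0$. $\Psi$ is increasing in $x$ and Lipschitz in $x$, uniformly in $\mu$. For some $K\ge k>0$ and all $x$ and $\mu<\mu'$,*
$$k\le\frac{\Psi(x,\mu)-\Psi(x,\mu')}{\mu'-\mu}\le K. \tag{1}$$

The generalized certainty equivalent of a finite lottery $X$, in the sense of Chew (1989), is defined by
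$$E\Psi(X,GC(X))=0. \tag{2}$$
Write $V(s)=\max_aQ(a,s)$. The Bellman equation is $Q=\Theta Q$, where
$$\Theta Q(a,s)=R(a,s)+GC(\beta V(s')) \tag{3}$$
and $s'$ is the random successor of $(a,s)$. Its set of solutions, $\mathcal S$, is non-empty and compact.

At date $t$ the agent uses the pair $e_t=(a_t,s_t)$ and revises that entry alone:
$$Q_{t+1}(e_t)=Q_t(e_t)+\gamma_t\,\Psi\big(\beta V_t(s_{t+1}),\,Q_t(e_t)-R(e_t)\big). \tag{4}$$
Up to a change of units, this is Beggs's rule (67) with an additive aggregator.

**Assumption 2** *One of the following holds.*

*(a) $\gamma_t=\alpha_t$, a deterministic non-negative sequence with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.*

*(b) $\gamma_t=\iota n_t^{-\omega}$, where $\iota>0$, $1/2<\omega<1$, and $n_t$ counts the uses of $e_t$ up to and including date $t$.*

Case (a) is Beggs's Assumption 3. Case (b) gives larger steps to rarely used pairs.

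**Assumption 3** *For all $M,\Delta>0$ there are $\rho_0>0$ and $\rho_1>1/2$, depending only on $M$, $\Delta$ and the number of actions, with the following property. After any history at which the current state's $Q$-values lie in $[-M,M]$, each action has probability at least $\rho_0$. If there are two actions and one leads by at least $\Delta$, it has probability at least $\rho_1$.*

This covers $\epsilon$-greedy choice for every fixed $\epsilon\in(0,1)$ and logit choice for every fixed positive precision. The action with the highest $Q$-value is called *preferred*.

## 4. Certainty Equivalents in a Static Environment

Let $d$ be the least number such that
$$GC(X+c)\le GC(X)+dc\quad\text{for all finite lotteries }X\text{ and all }c\ge0. \tag{5}$$
It can be read directly from the gain-loss function.

**Lemma 1** *Under Assumption 1, $1\le d<\infty$, and $d$ is the least number such that*
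$$\Psi(x+c,\mu+dc)\le\Psi(x,\mu)\quad\text{for all }x,\mu\text{ and all }c\ge0. \tag{6}$$
*With any smaller number, (5) fails for a lottery with at most two outcomes.*

**Example 1** *Differences.* If $\Psi(x,\mu)=\Phi(x-\mu)$, then $d=1$, however loss averse the agent is.

**Example 2** *Expected utility and disappointment aversion.* Let $\Psi(x,\mu)=\Phi(U(x)-U(\mu))$, where $\Phi$ is linear or has the kink of Gul (1991). Condition (6) becomes $U(x+c)-U(x)\le U(\mu+dc)-U(\mu)$. Hence $d$ is the supremum of the slopes of $U$ divided by their infimum. Every non-linear $U$ allowed by Assumption 1 gives $\beta d>1$ for a sufficiently patient agent.

**Example 3** *A kink at the status quo.* Let $\Psi(x,\mu)=U(x)-U(\mu)$ with $U(x)=\min(x,\lambda x)$ and $\lambda>1$. Then $d=\lambda$. For the value $\lambda=2.25$ of Tversky and Kahneman (1992), the critical discount factor is $4/9$.

## 5. Learning in a Dynamic Environment

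The first result is the benchmark.

**Theorem 1** *Let Assumptions 1–3 hold, and take any environment and any $Q_0$. If $\beta d\le1$, or if $\mathcal S$ is a single point, then the distance from $Q_t$ to $\mathcal S$ tends to zero with probability 1. If $\beta d<1$, then $\mathcal S$ is a single point.*

In the main result, $f^m(0)$ denotes the $m$th iterate of $f$ applied to the zero word.

**Theorem 2** *Let Assumptions 1–3 hold and let $\beta d>1$. There is a fee $\varphi>0$, depending only on $\Psi$ and $\beta$, with the following property. For all $B,\eta>0$ and every $f:\{0,1\}^n\to\{0,1\}^n$, there is an environment with actions $0$ and $1$ and distinguished states $s^1,\dots,s^n$ such that:*

*(i) At each $s^j$, action 1 pays $\varphi$ less than action 0. Under any stationary policy the two actions give the same distribution of future payoffs. Every solution has $Q(1,s^j)=Q(0,s^j)-\varphi$.*

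*For every $Q_0$ with $\|Q_0\|\le B$, and in case (b) of Assumption 2 for all sufficiently small $\iota$, the following hold with probability at least $1-\eta$:*

*(ii) $Q_t$ does not converge, and its distance from $\mathcal S$ is at least $\varphi/8$ at every date.*

*(iii) There are dates $t_0<t_1<\cdots$ such that the preferred actions at $s^1,\dots,s^n$ at date $t_m$ form the word $f^m(0)$. If the preferred action at $s^j$ is the same at $t_m$ and $t_{m+1}$, it is constant in between.*

*Statements (ii) and (iii) survive all sufficiently small changes in payoffs. With the other data fixed, the number of states is polynomial in $n$ and the size of a Boolean circuit for $f$.*

**Corollary 1** *Under Assumptions 1, 2(a) and 3, the distance from $Q_t$ to $\mathcal S$ tends to zero almost surely in every environment and from every $Q_0$ if and only if $\beta d\le1$.*

The proof of Theorem 2 rests on three observations.

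First, one valuation can govern another while hardly ever being revised itself. Ordinarily a state matters to its predecessor only if the transition to it is likely, and then it is visited often. When $\beta d>1$, a chain of lotteries magnifies small differences in value. A transition of negligible probability, placed at the end of such a chain, can then determine the value at its start. The state reached by that transition serves as a memory.

Second, choice determines when a memory is revised. A high valuation can divert the agent from a state as easily as attract her to it. This supplies the negative feedback that $\Theta$ lacks.

Third, three memories in a ring, each revised only at the right moment, pass optimism and pessimism around indefinitely. The arrangement is borrowed from self-timed circuits (see Sutherland (1989)). Once the ring is running, a prospect reconsidered only in optimistic periods is valued highly, while an identical one reconsidered only in pessimistic periods is not.

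## 6. Extensions

### 6.1 Implications for Behavior

Take $n=1$ and $f\equiv1$ in Theorem 2. With high probability the agent prefers to pay the fee at every date from some point on, although she tries the free alternative infinitely often. An observer of that state sees a settled preference which no solution of the Bellman equation explains. Other choices of $f$ make her preferred actions run forever through any given cycle of distinct words.

### 6.2 Predicting Choices

The bound on the number of states yields a computational lower bound. Iterated circuits are a standard source of such bounds; Fearnley and Savani (2015) use them for policy iteration.

**Corollary 2** *Fix Example 3 with rational $\lambda$ and $\beta$ such that $\beta\lambda>1$. Fix $\epsilon$-greedy choice with $0<\epsilon<1$, $\gamma_t=1/(t+1)$ and $Q_0=0$. Suppose one is given a two-action environment with rational data and a state, with the promise that for one of the actions there is probability at least $0.9$ that it is preferred there at all large dates. It is PSPACE-hard to determine which action this is.*

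### 6.3 Limitations

The construction uses payoffs of both signs and very small transition probabilities. It does not show that failure is typical, or that cycles are fast. Its Bellman equation has several solutions, which Theorem 1 shows to be unavoidable.

Theorem 2 does not cover vanishing experimentation or the count-based steps $1/n_t$. It also makes no claim about the evaluation of a fixed policy.

## 7. Conclusion

For an agent who chooses actions and keeps experimenting, the bound $d\le1/\beta$ is exactly what guarantees that learning approaches recursive valuations in all environments. Beyond it, every expected revision can point towards the Bellman target while the agent never comes close to any recursive valuation.

## Appendix

### Preliminaries

By (1) and (2), for some $\xi,\xi'\in[k,K]$ depending on the arguments,
$$\Psi(x,\mu)=\xi(x-\mu),\qquad E\Psi(X,\mu)=\xi'(GC(X)-\mu). \tag{7}$$
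$GC$ is monotone and lies between the extreme outcomes. If $X$ equals $y$ with probability $q$ and $\theta$ otherwise, then (7) at $\mu=\theta$ gives
$$GC(X)-\theta=\xi''q(y-\theta),\qquad \xi''\in[k/K,K/k]. \tag{8}$$

*Boundedness.* If $M\ge\|R\|/(1-\beta)$, then $\Theta$ maps the cube of radius $M$ into itself, and all solutions lie in it. By (7), a step of (4) from that cube ends in the cube of radius $M\max(1,2K\gamma_t-1)$. Only boundedly many steps exceed $1/K$, so $\|Q_t\|\le\bar B$ for a deterministic $\bar B\ge\|R\|/(1-\beta)$. In case (a), and in case (b) with $\iota\le1/K$, this bound depends on the environment and $Q_0$ only through bounds on $\|R\|$ and $\|Q_0\|$.

*Tracking.* The *weight* of a set of dates is the sum of $\gamma_v$ over it. The weight of a pair in an interval is that of the dates at which it is used. By (7),
$$Q_{v+1}(e)=Q_v(e)+1\{e_v=e\}\gamma_v\xi_v\big(\Theta Q_v(e)-Q_v(e)\big)+m_v(e),$$
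where $\xi_v\in[k,K]$. The noise $m_v(e)$ is a martingale difference bounded by a constant times $\gamma_v1\{e_v=e\}$.

Suppose that on $[u,t)$ the steps at $e$ are at most $1/K$, the noise sums over all subintervals are at most $\zeta$ in absolute value, and $\Theta Q_v(e)\le g$. Then
$$Q_t(e)-g\le\pi\,(Q_u(e)-g)+\zeta,\qquad \pi=\prod_{u\le v<t,\ e_v=e}(1-\gamma_v\xi_v). \tag{9}$$
Indeed, on unrolling the recursion the coefficients of the $m_v(e)$ lie in $[0,1]$ and are non-decreasing in $v$, so summation by parts bounds their contribution by $\zeta$. There is a symmetric lower bound.

*Averaging.* Put $\omega=0$ in case (a), and $\alpha_t=\iota(t+1)^{-\omega}$ in case (b). In both cases $\gamma_t=\alpha_t\,(n_t/(t+1))^{-\omega}$.

Let $\mathcal F_t$ be the history up to the arrival at $s_t$, trivial for $t\le0$. For $\mathcal F_{t+1}$-measurable indicators $I_t$ and a fixed lag $j$, the series
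$$\sum_t\alpha_t\big(I_t-E[I_t\mid\mathcal F_{t-j}]\big) \tag{10}$$
telescopes into $j+1$ martingales, each with total variance at most $\Sigma=\sum\alpha_t^2EI_t$. It therefore converges almost surely. By Doob's inequality, its sum over some interval exceeds $\delta$ in absolute value with probability at most $4(j+1)^3\Sigma/\delta^2$.

By Azuma's inequality, the unweighted averages of the same differences tend to zero almost surely. With probability at least $1-\delta$ they are within $\delta$ of zero after a date depending only on $j$ and $\delta$.

### Proof of Lemma 1

If (6) holds with a number $d'$, then $E\Psi(X+c,GC(X)+d'c)\le0$, which gives (5) with $d'$. This applies when $d'$ is the Lipschitz constant in $x$ divided by $k$. Constant lotteries give $d\ge1$.

Conversely, suppose $d'\ge0$ and $g=\Psi(x+c,\mu+d'c)-\Psi(x,\mu)>0$. For $q\in(0,1)$, (7) and continuity provide $y$ with $(1-q)\Psi(x,\mu)+q\Psi(y,\mu)=0$. The corresponding lottery has $GC(X)=\mu$, and
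$$E\Psi(X+c,\mu+d'c)\ge(1-q)g-qKd'c.$$
This is positive for small $q$, so (5) fails with $d'$. ∎

By (5) and monotonicity, $\Theta$ has Lipschitz constant at most $\beta d$.

### Proof of Theorem 1

If $\beta d<1$, then $\Theta$ is a contraction and has one fixed point.

In general, ergodicity and Assumption 3 give $j$ and $c>0$ with $\Pr(e_t=e\mid\mathcal F_{t-j})\ge c$ for all $e$ and $t\ge j$. By averaging, every pair almost surely has frequency at least $c/2$ eventually. Its weight in $[u,t)$ then lies between $c\sum_{u\le v<t}\alpha_v-o(1)$ and $C\sum_{u\le v<t}\alpha_v$ as $u\to\infty$, for a constant $C$. The noise series converge almost surely. Fix a path with these properties.

Let $Q^+$ be the coordinatewise upper limit of $Q_t$. Monotonicity and (9) give $Q^+\le\Theta Q^+$. The iterates of $Q^+$ under $\Theta$ therefore increase to a solution. Likewise the lower limit lies above a solution. This proves convergence when there is only one.

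Now let $\beta d\le1$, and suppose that the distance to $\mathcal S$ has upper limit $\delta>0$. Interpolate $Q_t$ on the time scale $\sum\alpha_v$. The result is eventually Lipschitz. A subsequence of its segments therefore converges uniformly to a path $Y$ on $[0,1]$, whose distance from $\mathcal S$ is at most $\delta$ throughout and equals $\delta$ at time 1.

Passing to the limit in (9) shows that if $\Theta Y(\cdot)_e\le g$ on $[\tau_1,\tau_2]$, where $\tau_1<\tau_2$, then
$$Y(\tau_2)_e-g\le\pi\,(Y(\tau_1)_e-g)\quad\text{for some }\pi\in(0,1). \tag{11}$$
The symmetric statement also holds.

For $z\in\mathcal S$, let $M$ be the maximum of $\|Y-z\|$ on $[\tau_1,1]$. Since $\|\Theta Y-z\|\le M$ there, applying (11) with bounds $z_e\pm M$ shows that the maximum is attained at $\tau_1$. Thus the distance to each solution is non-increasing. Taking $z$ nearest to $Y(0)$, it follows that $\|Y-z\|$ and the distance from $Y$ to $\mathcal S$ both equal $\delta$ throughout.

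Let $J(\tau)=\{e:|Y(\tau)_e-z_e|=\delta\}$. By (11), a coordinate outside this set never enters it later.

Some $e\in J(\tau)$ has $\Theta Y(\tau)_e\ne Y(\tau)_e$. Otherwise, for small $\delta'>0$, the map $\Theta$ would preserve the non-empty box
$$\{z':\|z'-z\|\le\delta',\ \|z'-Y(\tau)\|\le\delta-\delta'\}.$$
Non-expansiveness preserves the first constraint, and also the second on $J(\tau)$. Off $J(\tau)$, the first constraint implies the second. Brouwer's theorem would then give a solution closer to $Y(\tau)$ than $\delta$.

For this $e$ we have $|\Theta Y(\tau)_e-z_e|\le\delta$, so continuity and (11) move it out of $J$ immediately. The finite set $J$ thus shrinks strictly between any two times, which is impossible. ∎

### Proof of Theorem 2

Let $D$ be a large integer, at least $n$ and at least the size of a circuit for $f$. Put
$$H=D^3,\quad \zeta=\beta^H,\quad \nu=2^{-D^4},\quad b=\lceil18/(1-\omega)\rceil,\quad p=D^{-b-9}.$$
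Constants do not depend on $f$, $D$ or $\iota\le1/K$, and $O(\cdot)$ and $o(1)$ refer to $D\to\infty$. In proving (ii) and (iii), each actual payoff may differ by up to $\zeta$ from the nominal payoff specified below.

**Step 1. An amplifier.**

By Lemma 1 there is a lottery $X$, with outcomes $X_1,X_2$, for which the Lipschitz function $c\mapsto GC(X+c)$ has derivative above $1/\beta$ at some point. Translate $X$ so that this point is zero, and set
$$h(z)=GC(X+\beta z)-GC(X).$$
Then $h$ is continuous and non-decreasing, $h(0)=0$, $h'(0)>1$, and $h(z)-\beta z$ is bounded. Hence $h$ has a least positive fixed point $z^+$ and a greatest negative one $z^-$. Define
$$A=(z^+-z^-)/2,\qquad \varphi=\beta A.$$

For any fixed $c>0$,
$$h^D(z)=z^++o(1)\ \text{ on }[cp,z^+],\qquad h^D(z)=z^-+o(1)\ \text{ on }[z^-,-cp], \tag{12}$$
uniformly. Geometric growth near zero takes $z$ outside a fixed neighborhood of zero in $O(\log D)$ iterations, and the remaining iterates converge monotonically.

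**Step 2. The environment.**

Unless stated otherwise, a state has payoff zero and its two actions have identical effects.

*Corridors.* A corridor is a line of $H$ states traversed in order, ending in a specified destination. One of them, the *exit*, ends at a state called the *hub*.

*Comparators.* A comparator has an input state and a threshold $\theta$. It consists of the following states.

- An anchor, with payoff $\theta$, leading to the exit.
- States $(1,i)$ for $i=1,2$, with payoff $X_i/\beta-\beta\theta$. They lead to the input with probability $p$ (a *weak link*) and to the anchor otherwise.
- States $(\ell,i)$ for $2\le\ell\le D$, with payoff $X_i/\beta-GC(X)$. They lead to $(\ell-1,i')$ with the probability of $X_{i'}$.
- An output, with payoff $-GC(X)-(z^++z^-)/2$. It leads to layer $D$ with the same probabilities.

*Registers.* There are three clock registers $x_0,x_1,x_2$, indexed modulo 3. There are memory registers $y_0,\dots,y_n$ and $w_j,\bar w_j$ for $1\le j\le n$. Each register is one state. The payoff is $-(B+\varphi)$ at $x_0$ and $B+\varphi$ at all the others.

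The *level* of register $r$ is $15(V(r)-R(r))/\varphi$, computed with the nominal payoff, and is denoted by the register's name. Initially $x_0\ge15$ and all other levels are at most $-15$.

The *test* $[r>\theta]$ is the comparator with input $r$ and threshold $R(r)+\theta\varphi/15$. The *source* of $x_i$ is $x_{i-1}$, and the source of every memory register is $x_0$. Each register leads with certainty to the output of the test $[\text{source}>0]$.

*The circuit.* Write each $f_j$ as a circuit of AND and OR gates in the input bits and their negations. This increases the size by at most a constant factor (Goldschlager (1977)). Use the tests $[w_l>0]$ for the bits and $[\bar w_l>0]$ for their negations.

A gate consists of a state leading to the outputs of its two arguments with equal probability, and a comparator with that state as input. Let $g_0$ be the certainty equivalent of a fair lottery on $\pm\varphi$. By (8), $|g_0|<\varphi$. The threshold is $(g_0+\varphi)/2$ for AND and $(g_0-\varphi)/2$ for OR.

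Call the final gates $F_1,\dots,F_n$, and let $F_0$ be the constant "false". Tests and final gates are *signals*.

*Guards.* Each register has a Boolean formula $G^+\vee G^-$ in the signals, called its guard. An inequality $r<\theta$ stands for the negation of $[r>\theta]$. For $x_i$ and a sign $\sigma$,
$$G_i^\sigma:\quad \sigma x_{i-1}>2\ \text{ and }\ (\sigma x_i>-5\ \text{ or }\ \sigma x_{i+1}<-10). \tag{13}$$
Let $P_1,\dots,P_6$ be the formulas
$$\sigma x_{i-1}>2\ \text{ and }\ -2<x_i<2\ \text{ and }\ \sigma x_{i+1}<-2 \tag{14}$$
for $(i,\sigma)=(1,+),(0,-),(2,+),(1,-),(0,+),(2,-)$, in that order. The memory guards are:

| Register | $G^+$ | $G^-$ |
|---|---|---|
| $w_j$ | $P_1$ and $y_j>0$ | $P_3$ and $y_j<0$ |
| $\bar w_j$ | $P_1$ and $y_j<0$ | $P_3$ and $y_j>0$ |
| $y_j$ | $P_6$ and $F_j$ | $P_4$ and not $F_j$ |

Every $G^\sigma$ contains the conjunct $\sigma\cdot\text{source}>2$. Every guard uses at most seven signals. Pad its list with other tests to exactly seven.

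*Surveys.* Each register $r$ has a survey, which is a binary tree of *checkpoints* with $7L$ tiers, where $L$ is an odd constant. Each of the seven signals is assigned to $L$ tiers.

At a checkpoint, action $a$ leads with probability $1/2$ to a private corridor ending at child $a$. With the remaining probability, action 1 leads to the output of the assigned signal, and action 0 leads to the exit.

A corridor leaving the last tier identifies all $7L$ actions taken. Give each signal the truth value of the majority of its $L$ actions. The corridor ends at $r$ with probability $\chi_r$ if these values make the guard true, and with probability $\delta_r\chi_r$ if not. Otherwise it ends at the hub.

*Distinguished states.* At $s^j$, action 0 pays zero and leads to the output of $[y_0>0]$. Action 1 pays $-\varphi$ and leads to the output of $[y_j>0]$.

*The hub.* States other than the hub, registers and corridor states are *working states*. Those that are not non-root checkpoints are *entrances*; let there be $N_0$ of them.

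The process starts at the hub. From the hub it moves to a uniformly chosen entrance with probability $\nu(1-p)$, and *jumps* to a uniformly chosen non-hub state with probability $\nu p$. Otherwise it stays.

Choose $\chi_r$ so that
$$\Lambda_r:=\nu(1-p)N_0^{-1}2^{-7L}\chi_r=g_r\nu D^{-b}.$$
The constants $g_r$, $\delta_r\le1/2$ and $L$ are fixed in Step 4. There are $W=O(D^2)$ working states and $N=O(D^4)$ states in all, and $\chi_r<1$ for large $D$.

Call weak links and jumps *rare*. Deleting the hub and the weak links leaves an acyclic transition graph. Every state therefore leads to the hub under every policy. The jumps and the hub's self-loop make the chain irreducible and aperiodic.

The registers $y_0$ and $y_j$ have the same nominal payoff and the same successor. Their tests are copies of each other, and paths through the two copies merge at that successor or at the exit. This proves (i).

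The payoffs are bounded independently of $D,L,g_r,\delta_r$, and hence so is $\bar B$. Take $\rho_0,\rho_1$ from Assumption 3 with $M=\bar B$ and $\Delta=k\varphi/(4K)$. Let $\bar x\ge15$ be a constant bounding the absolute values of all register entries $Q_t(a,r)$ and targets $\Theta Q_t(a,r)$, measured as levels. Choose $T$ with $2\bar xe^{-kT}\le1/2$.

**Step 3. Ideal values.**

Given a vector $\mathbf r$ of levels, define the ideal values $\hat Q(\mathbf r)$ of working states by (3), using nominal payoffs and giving value zero to the first state of each corridor. Transitions among working states are acyclic, so these values are well defined. They are non-decreasing in $\mathbf r$, and they are $O(1)$ when $\mathbf r$ is.

Suppose a comparator's input has value $v$. By (8), state $(1,i)$ has value $X_i/\beta+z$ with $z=\xi''p\beta(v-\theta)$. Each further layer applies $h$, so the output has value
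$$h^D(z)-(z^++z^-)/2.$$
By (12), this is $\pm A+o(1)$ whenever $\pm(v-\theta)$ exceeds a fixed positive margin.

If both arguments of a gate have such outputs, its input state has value $-\varphi$, $g_0$ or $\varphi$, up to $o(1)$. This is a fixed margin from the threshold. The gate therefore computes AND or OR with the accuracy given by (12), and errors do not accumulate through the circuit.

At a checkpoint whose signal has output $\pm A+o(1)$, action 0 has ideal value zero. By (8), action 1 has a value of that sign and of size at least $k\varphi/(2K)-o(1)=2\Delta-o(1)$.

**Step 4. Frequencies of revision.**

A survey *reads* a signal as $a$ if action $a$ leads by at least $\Delta$ at all its checkpoints for that signal. A register is *cleared* if its guard is true for all truth assignments that agree with its survey's readings. It is *blocked* if the guard is false for all of them.

A visit to a register is *regular* if there has been no rare transition since the last visit to the hub. It then comes through the survey, exactly $j_0=1+7L(H+1)$ dates after departure from the hub. A visit is *unwanted* if it is not regular, or if the register was blocked at departure.

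Define the *length* of $[u,t)$ as
$$\tau(u,t)=(\nu D^{-b})^{1-\omega}\sum_{u\le v<t}\alpha_v .$$
Total length is infinite, and for large $D$ each date has length at most $\zeta$.

**Lemma A1** *The constants $g_r,\delta_r,L$ and further constants $\Gamma_r$ can be chosen so that the following holds for large $D$, and in case (b) for $\iota$ then sufficiently small. With probability at least $1-\eta$, on every interval, writing $\tau$ for its length:*

1. *Steps and absolute noise sums at non-hub pairs are at most $\zeta$.*
2. *Each pair at a working or corridor state has weight at least $D^9\tau-\zeta$.*
3. *Visits to register $r$ have weight at most $\Gamma_r\tau+\zeta$. Unwanted visits to it have weight at most $\tau/(120K\bar xT)+\zeta$.*
4. *If $r$ is cleared throughout, each of its two pairs has weight at least $\kappa_r\tau-\zeta$.*

*Clock registers have $\kappa_r=1$ and a common $\Gamma_r=\Gamma$. Memory registers have $\kappa_r=2K\bar x\Gamma T$.*

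*Proof.* From any state the hub is reached within $N$ dates unless a weak link is taken, and this has probability at most $p$. Summing over the date of the last departure gives, with $J=ND^4$,
$$\Pr(s_t\ne\text{hub}\mid\mathcal F_{t-J})\le2N\nu+p^{D^4}\le3N\nu\le\tfrac12. \tag{15}$$
A visit that is not regular requires a rare transition in the preceding $N$ dates. Its probability given $\mathcal F_{t-J-N}$ is thus at most $4N^2p\nu$, which is below $\delta_r\Lambda_r$ for large $D$.

A checkpoint's $Q$-values do not change between a departure into the survey and the arrival at that checkpoint. Suppose all the fair transitions lead onward. By Azuma's inequality, the majority for a signal read at departure disagrees with the reading with probability at most $\exp(-2(\rho_1-1/2)^2L)$. Choose $L$ to make this at most $\min_r\delta_r/7$.

Given that the agent is at the hub, the probability of a regular visit to $r$ after $j_0$ dates then lies in $[\delta_r\Lambda_r,\Lambda_r]$. It is at least $\Lambda_r/2$ if $r$ is cleared, and at most $2\delta_r\Lambda_r$ if $r$ is blocked. Each pair at a working or corridor state is used at some fixed lag from the hub with probability at least $c\nu/N$, for a constant $c>0$.

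Now apply (10). For lower bounds, discard the first $N$ dates of the interval and apply it twice: once to the event, and once, using (15), to absence from the hub at the relevant lag. This bounds the $\alpha$-weighted counts by the following rates times $\sum\alpha_v$, up to an additive error.

| Event | Lower rate | Upper rate |
|---|---|---|
| A given working or corridor pair | $c\nu/(2N)$ | $3N\nu$ |
| A given pair at $r$, or any visit to $r$ | $\rho_0\delta_r\Lambda_r/2$ | $2\Lambda_r$ |
| A given pair at $r$, cleared throughout | $\rho_0\Lambda_r/4$ | |
| An unwanted visit to $r$ | | $3\delta_r\Lambda_r$ |

There are $O(N)$ applications of (10), with lags at most $2J$ and indicators of mean at most $3N\nu$. The discarded dates cost at most $N\nu\max_t\alpha_t$.

In case (a), the errors are therefore at most $\zeta$ on all intervals, except with probability bounded by a polynomial in $D$ times $\nu/\zeta^2$. This tends to zero. Part 1 follows in the same way from Doob's and Markov's inequalities, since $E\sum\alpha_t^21\{s_t\ne\text{hub}\}=O(N\nu)$.

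In case (b), fix $D$ and apply the same argument to unweighted averages. There is a date, independent of $\iota$ and $Q_0$, after which every non-hub pair has frequency between half its lower rate and twice its upper rate in the first two rows, with probability at least $1-\eta/2$. As $\iota\to0$, the weight and length of the earlier dates vanish. The steps, noise sums and additive errors also tend uniformly to zero in probability.

In either case, pass to weights by multiplying by the frequency to the power $-\omega$. Per unit of length, working and corridor pairs receive at least
$$cD^{b(1-\omega)}/(12N^2)\ge D^9.$$
For registers, the lower bound when cleared, the upper bound for unwanted visits and the upper bound for all visits are, respectively,
$$\frac{\rho_0g_r^{1-\omega}}{16},\qquad \frac{12(\delta_rg_r)^{1-\omega}}{\rho_0},\qquad \Gamma_r:=\frac{8g_r^{1-\omega}}{\rho_0\delta_r}.$$
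For the clock registers, take $g_r$ large enough for part 4 and then $\delta_r$ small enough for part 3. This fixes $\Gamma$. Do the same for the memory registers, and finally choose $L$. ∎

The rest of the argument is deterministic and takes place on the event of Lemma A1. By (7) and part 3, over an interval of length $\tau$,
$$\text{the level of }r\text{ changes by at most }2K\bar x(\Gamma_r\tau+\zeta). \tag{16}$$

**Step 5. Signals are read correctly.**

A test $[r>\theta]$ is *clear* if the level of $r$ is at least 1 away from $\theta$. Signal $F_j$ is clear if all its input tests are. A formula is *clearly* true, or clearly false, if it is so whatever truth values are given to the unclear signals.

**Lemma A2** *Let $\tau(0,t)\ge1/D$, and let $\mathbf r_t$ be the vector of levels. At all working pairs,*
$$\hat Q(\mathbf r_t-\tfrac12)-o(1)\le Q_t\le\hat Q(\mathbf r_t+\tfrac12)+o(1). \tag{17}$$
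*The output of a clear signal has value $\pm A+o(1)$, with the correct sign. A register is cleared if its guard is clearly true, and blocked if it is clearly false.*

*Proof.* Take $[u,t)$ of length between $1/D$ and $2/D$. By (16), levels stay within $1/2$ of $\mathbf r_t$ on it. Divide it into $H+W$ blocks, each of length at least $1/(4D^4)$. Every working or corridor pair has weight at least $D^4$ in each block, and $2\bar Be^{-kD^4}\le\zeta$.

By (9), a bound on such a pair's target that holds from the start of a block until $t$ also holds for its $Q$-value, to within $2\zeta$, from the end of that block until $t$.

Apply this backwards along the corridors, one state per block. After $H$ blocks, the first state of each corridor has absolute value at most $\beta^{H-1}\bar B+3\zeta/(1-\beta)=O(\zeta)$.

Next apply it to the working states, successors first. Each application multiplies the previous error by at most $\beta d$ and adds at most $3\zeta$, including the change in payoffs. The final error is $O(\zeta W(\beta d)^W)$. This is $o(1)$, because $\zeta=\beta^{D^3}$ and $W=O(D^2)$.

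This proves (17). A clear test has margin at least $1/2$ at both $\mathbf r_t-\frac12$ and $\mathbf r_t+\frac12$, so Step 3 gives the other claims. ∎

**Lemma A3** *Let $[u,t)$ have length at most $30T$, and let $r$ be a register.*

*(Hold) If $G^{-\sigma}$ is clearly false on $[u,t)$, then $\sigma r_t\ge\min(\sigma r_u,12)-1$.*

*(Move) If $G^\sigma$ is clearly true on $[u,t)$ and $\tau(u,t)\ge T/\kappa_r$, then $\sigma r_t\ge12$.*

*Proof.* Call a visit *good* if its target, measured as a level and multiplied by $\sigma$, is at least 14. Visits at dates $v$ with $\tau(0,v)<2/D$ have weight $o(1)$.

Consider a later visit under the hypothesis of Hold. If $\sigma\cdot\text{source}\ge1$, it is good by Lemma A2. Otherwise $G^\sigma$ is also clearly false, and so is the whole guard. If the visit is regular, no level has changed since departure, so by Lemma A2 the register was blocked then. Thus every later visit is good or unwanted.

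Let $q$ be either entry of $r$, measured as a level. A good visit that uses this entry multiplies $(14-\sigma q)^+$ by at most $1-k\gamma_v$. Any other visit adds at most $2K\bar x\gamma_v$. By part 3 of Lemma A1 these additions total at most $1/2+o(1)\le1$. Hence
$$(14-\sigma q_t)^+\le e^{-kS}(14-\sigma q_u)^++1,$$
where $S$ is the weight of the good visits that use the entry. The level of $r$ is the larger of its two entries, so Hold follows for either sign.

Under the hypothesis of Move, $\sigma\cdot\text{source}\ge3$. So $G^{-\sigma}$ is clearly false and all later visits are good. Part 4 of Lemma A1 gives $S\ge T-o(1)$ for both entries. The right-hand side above is then at most 2. ∎

**Step 6. The clock.**

A *phase of type* $(i,\sigma)$ begins at a date when
$$\sigma x_{i-1}\ge7,\qquad \sigma x_i\ge-3,\qquad \sigma x_{i+1}\le-8. \tag{18}$$
It lasts until, but does not include, the first date at which $\sigma x_{i-1}\le3$.

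**Lemma A4** *A phase has length at most $3T$. During it $\sigma x_{i+1}\le-7$. At its end, (18) holds for $(i-1,-\sigma)$.*

*Proof.* The guards and Lemma A3 are symmetric in sign, so take $\sigma=+$. Consider dates up to the end of the phase or up to length $3T$, whichever comes first.

Since $x_{i-1}>3$, $G_i^-$ is clearly false, and Hold gives $x_i\ge-4$. Then $G_i^+$ is clearly true. Move gives $x_i\ge12$ once length $T$ has elapsed.

$G_{i+1}^+$ is clearly false as long as $x_{i+1}\le-6$. Hold and induction on the date give $x_{i+1}\le-7$, up to and including the final date.

After length $T$, therefore, $G_{i-1}^-$ is clearly true. If the phase continued for a further length $T$, Move would give $x_{i-1}\le-12$. So the phase ends within $3T$.

Finally, suppose $x_i\le9$ throughout the phase. Then $G_{i-1}^-$ is clearly false as long as $x_{i-1}\ge6$. Hold and induction give $x_{i-1}\ge6$ at the end, a contradiction. Thus $x_i>9$ at some date, and Hold gives $x_i\ge8$ at the end.

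At the end we have $x_{i+1}\le-7$, $x_{i-1}\le3$ and $x_i\ge8$. This is (18) for $(i-1,-)$. ∎

At date 0, (18) holds for $(2,-)$. This initial phase is followed by an infinite sequence of *rounds*, numbered from 0. Each consists of phases $1,\dots,6$ in the order listed after (14). Let $t_m$ be the first date of round $m$.

In phase $l$, every $P_{l'}$ with $l'\ne l$ is clearly false, because $\sigma x_{i-1}>3$ and $\sigma x_{i+1}\le-7$. In the initial phase Hold gives $x_2\le-11$, so all six are clearly false.

In every later phase, $\sigma x_i$ starts at $-3+o(1)$ and ends at 8 or more. By (16), it spends an unbroken interval of length at least $1/(2K\bar x\Gamma)$ in $[-1,1]$. On that interval $P_l$ is clearly true. By the choice of $\kappa_r$, the interval is long enough to apply Move to any memory register.

**Step 7. Conclusion.**

Say that a register *holds* the bit 1 if its level is at least 11, and the bit 0 if its level is at most $-11$. Assign the bit 0 to $y_0$ in every round, and the bit $f^m(0)_j$ to $y_j$ in round $m$.

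The induction hypothesis at $t_m$ is as follows. Each $y_j$ was at level 12 or beyond, with the sign of its assigned bit, at some date within the preceding three phases (at date 0 if $m=0$). The opposing half of its guard has been clearly false since then. This is true for $m=0$.

During phases 1–3 the guards of the $y_j$ are clearly false, so they hold their bits. Each $w_j$ is therefore moved to the sign of $y_j$, and each $\bar w_j$ to the opposite sign, in phase 1 or phase 3. The opposing halves of their guards are clearly false for the whole round. They thus hold $f^m(0)$ and its complement during phases 4–6.

In those phases each $F_j$ with $j\ge1$ is clear and equals $f^{m+1}(0)_j$, while $F_0$ is false. Each $y_j$ is moved to its new bit in phase 4 or phase 6, and the opposing half of its guard is clearly false throughout phases 4–6. This completes the induction.

If a bit is unchanged, Hold applies across at most nine phases, of total length at most $27T$. The register then holds that bit on all of $[t_m,t_{m+1}]$.

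By (16) the initial phase has length bounded away from zero, so Lemma A2 applies from $t_0$ on. It gives $Q_t(0,s^j)=-\varphi+o(1)$. It also gives $Q_t(1,s^j)=o(1)$ when $y_j$ holds 1, and $Q_t(1,s^j)=-2\varphi+o(1)$ when $y_j$ holds 0. This proves (iii).

Each clock level reaches both 7 and $-7$ in every round, so $Q_t$ does not converge.

In any solution, the first state of each corridor has value $O(\zeta)$. As in Lemma A2, the working states are then within $o(1)$ of their ideal values. Consequently $\sigma x_{i-1}\ge1$ implies $\sigma x_i\ge14$. No solution therefore has one clock level above 1 and another below $-1$.

By Lemma A4, the learner always has one clock level above 3 and another below $-3$. Her distance from $\mathcal S$ is thus at least $2\varphi/15>\varphi/8$. This proves (ii). ∎

Corollary 1 follows at once from Theorems 1 and 2.

### Proof of Corollary 2

Let $X$ equal $-1$ with probability $1-q$ and $\lambda/q$ with probability $q$. Its expected utility is positive, so $GC(X+c)$ has slope $\lambda(1-q)+q$ at zero. This exceeds $1/\beta$ for small rational $q$.

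The function $h$ is then piecewise linear with rational coefficients. Hence $z^\pm$ and $g_0$ are rational, and the other constants can be chosen rational. Take $B=1$ and $\eta=0.1$, and let $D$ be the largest of a fixed constant, $n$ and the circuit size. The environment can be written down in polynomial time.

Given a machine deciding a language in polynomial space, and an input, encode its configurations by non-zero words. Let the first bit be 1 exactly in accepting configurations. Let $f$ send the zero word to the initial configuration, advance each configuration by one step, and fix halting configurations. A circuit for $f$ can be constructed in polynomial time.

By Theorem 2(iii), with probability at least $0.9$ the preferred action at $s^1$ is eventually 1 if the machine accepts and eventually 0 if it rejects. ∎
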